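# Every Schedule Has a Threshold: Convergence versus Arbitrary Dynamics in Federated Learning with Dynamic Heterogeneous Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In model-heterogeneous federated learning (FL), clients train reduced models and the server averages each parameter over the clients that hold it. Zhou, Lan, Venkataramani and Ding showed that covering every parameter brings this algorithm to a neighborhood of a stationary point. We determine when that guarantee can be improved to actual convergence. For every periodic or i.i.d. schedule of masks, including those with partial participation, we identify an exact critical condition number through a convex program. Below it, the algorithm converges to a unique limit on all smooth strongly convex losses. Above it, the small-step dynamics can reproduce any smooth dynamical system on a globally attracting set. This happens even with IID data, and even when every client's gradient vanishes at the reduced optimum. We also characterize the schedules that settle on all smooth losses, and find the best threshold that the minimum coverage index can certify.

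## 1 Introduction

Model-heterogeneous FL lets weak devices help train a large model by giving each of them only a part of it. The parts may be fixed, as in HeteroFL [2], or change between rounds, as in FedRolex [3]. Zhou et al. [1] analyze such methods in one framework. They bound the average squared gradient by a vanishing term plus a gap, which depends on the model reduction noise $\delta^2$ and the minimum coverage index $\Gamma_{\min}$. The bound treats fixed and changing masks alike, and does not say whether the iterates ever settle.

We ask two questions. *For which schedules does the algorithm converge to a point?* And *what can it do when it does not?*

Both answers depend on one number $\Lambda\ge1$, which we call the **coverage distortion** of the schedule. Put $\kappa^*=(\Lambda+1)/(\Lambda-1)$. If the condition number is below $\kappa^*$, the last iterate converges, and its error is controlled by the clients' gradients at the reduced optimum. If it is above $\kappa^*$, suitable strongly convex losses produce any prescribed smooth dynamics, including limit cycles and chaos. In particular, the algorithm can circle the optimum from almost every initialization, although no client would move if started there.

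The main contribution is this exact dichotomy for each individual schedule. It shows that a gap of the form in [1] can be replaced by a quantity measured at the optimum below the threshold, and that this replacement fails immediately above it. The threshold is infinite for fixed masks with full participation. For rolling windows with equally many clients of widths $1,\frac12,\frac14,\frac18$, it is about $250.7$.

## 2 Background

**Standard and heterogeneous FL.** There are $N$ clients with losses $F_n:\mathbb R^d\to\mathbb R$, and the objective is $F=\frac1N\sum_nF_n$. In round $q$, client $n$ receives $m_{q,n}\odot\theta_q$, where $m_{q,n}\in\{0,1\}^d$, and takes $T$ local steps.

Suppose that every parameter is held by at least $\Gamma_{\min}\ge1$ clients in every round, and that $\|\theta_q-m_{q,n}\odot\theta_q\|\le\delta\|\theta_q\|$. For IID data, $L$-smooth losses, bounded stochastic gradients and learning rate $\gamma=1/(T\sqrt Q)$, Theorem 1 of [1] has the form

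$$
\frac1Q\sum_{q=1}^Q\mathbb E\|\nabla F(\theta_q)\|^2\le O(Q^{-1/2})+O\Big(\frac{L^2\delta^2N}{\Gamma_{\min}}\Big)\frac1Q\sum_{q=1}^Q\mathbb E\|\theta_q\|^2. \tag{1}
$$

We use this learning rate throughout, with $T$ fixed.

## 3 Related Work

**Convergence to a neighborhood.** Later analyses of coordinate-wise averaging retain a gap involving the norms of the iterates [4, 5]. Shulgin and Richtárik [6] compute the bias of independent subnetwork training on quadratics, and observe that the expected update need not be a descent direction. These works give no necessary and sufficient condition for the algorithm of [1] to converge.

**Masked objectives.** Demidovich et al. [7] and Deng, Qiao and Mahdavi [8] prove convergence for a surrogate objective, an average of masked losses. The latter paper covers rolling masks and local steps. Both use a constant denominator in the server average, whereas [1] divides by the current coverage of each parameter. We determine exactly when the surrogate argument survives this difference, and how far convergence extends without it. Charles and Rush [9] show that repeated local steps can make the FedAvg update nonconservative. The effect studied here is already present for $T=1$ and persists as $\gamma\to0$.

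**Tools from control and dynamics.** Our definition of $\Lambda$ is a diagonal scaling bound of the kind introduced by Doyle [10]. Such bounds are exact for nonnegative interconnections [11], and the first part of Lemma 3 follows that idea. Smale [12] embedded arbitrary dynamics in competitive systems, and Andrade, Frongillo and Piliouras [13] did so for learning in games. We also use Wells's extension theorem [14, 15] and the standard ODE method [16].

## 4 Methodology

### 4.1 Problem Formulation

Partition the parameters into $K$ regions so that every mask is a union of regions. A superscript $(i)$ denotes the part of a vector in region $i$. Let $\mathcal N_q^{(i)}$ be the set of clients holding region $i$ in round $q$, and let $\Gamma_q^{(i)}=|\mathcal N_q^{(i)}|$. The algorithm of [1] is

$$
\theta_{q,n,0}=m_{q,n}\odot\theta_q,\qquad
\theta_{q,n,t}=\theta_{q,n,t-1}-\gamma\,m_{q,n}\odot g_{q,n,t},\qquad
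\theta_{q+1}^{(i)}=\frac1{\Gamma_q^{(i)}}\sum_{n\in\mathcal N_q^{(i)}}\theta_{q,n,T}^{(i)}, \tag{2}
$$

where $g_{q,n,t}$ is a stochastic gradient of $F_n$ at $\theta_{q,n,t-1}$. We represent an absent client by the zero mask. A region that nobody holds in a round is left unchanged.

The clients are divided into given classes, and clients in one class have the same loss. IID data corresponds to one class, and unrestricted non-IID data to $N$ classes. The classes are regarded as part of the schedule.

### 4.2 Notations and Assumptions

**Assumption 1 (Schedule).** The rounds form consecutive cycles of $P$ rounds. The arrays of masks used in different cycles are i.i.d. and independent of the data samples. Every region is held with positive probability.

Masks may be arbitrarily dependent within a cycle. Fixed, periodic, reshuffled and randomly sampled masks are all included.

**Assumption 2 (Gradient noise).** Given the schedule and the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

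For $0\le\mu\le L$, let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex, $L$-smooth functions. Put $c=(L+\mu)/2$ and $\rho=(L-\mu)/2$. We use the standard fact that $f\in\mathcal F_{\mu,L}$ if and only if $\nabla f-c\,\mathrm{id}$ is $\rho$-Lipschitz.

A **type** $s$ is a pair of a class and a nonzero mask that occurs with positive probability. Write $F_s$ for its loss, $m_s$ for its mask, and $i\in s$ if it holds region $i$. For any vector $h$, write $h_s=m_s\odot h$.

Let $\tau_i$ be the expected fraction of rounds in which region $i$ is held. For $i\in s$, define

$$
w_{si}=\frac1{\tau_iP}\,\mathbb E\sum_{q\text{ in a cycle}}\ \sum_{n\text{ of type }s\text{ in round }q}\frac1{\Gamma_q^{(i)}},
$$

and set $w_{si}=0$ otherwise. Then $\sum_sw_{si}=1$. Let $W_s$ and $D$ multiply region $i$ by $w_{si}$ and $\tau_i$, respectively. The **mean update** is

$$
v(\theta)=D\sum_sW_s\nabla F_s(\theta_s),
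$$

and the **mean flow** $\phi_t$ solves $\dot\theta=-v(\theta)$.

### 4.3 Convergence Analysis

For positive numbers $(a_s)$, put $A_i=\sum_{s\ni i}a_s$ and $B_i=\sum_{s\ni i}w_{si}^2/a_s$. The coverage distortion and the critical condition number are

$$
\boxed{\ \Lambda=\min_{a>0}\max_i\sqrt{A_iB_i},\qquad \kappa^*=\frac{\Lambda+1}{\Lambda-1}.\ } \tag{3}
$$

This program is convex in $\log a$. By Cauchy–Schwarz, $\Lambda\ge1$. Equality holds exactly when the weights have **product form**, meaning $w_{si}=a_sb_i$ for all $i\in s$, for some positive $a$ and $b$. In that case $\kappa^*=\infty$.

Fix a minimizer with $\sum_sa_s=1$, and define

$$
\|h\|_a^2=\sum_iA_i\|h^{(i)}\|^2=\sum_sa_s\|h_s\|^2.
$$

For the minimizer $\theta^*$ of $F$, let

$$
\zeta_*=\max_s\|m_s\odot\nabla F_s(\theta_s^*)\|.
$$

Thus $\zeta_*=0$ means that, with exact gradients, no client moves when the global model is optimal.

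**Theorem 1 (Below the threshold).** Let the losses belong to $\mathcal F_{\mu,L}$ with $L/\mu<\kappa^*$. Then $v$ has a unique zero $\hat\theta$, and from every initialization

$$
\mathbb E\|\theta_Q-\hat\theta\|^2+\frac1Q\sum_{q=1}^Q\mathbb E\|\theta_q-\hat\theta\|^2=O(Q^{-1/2}),
\qquad
\|\hat\theta-\theta^*\|_a\le\frac{\Lambda\zeta_*}{c-\rho\Lambda}.
$$

Call a smooth vector field $X$ on $\mathbb R^p$ *admissible* if $X(0)=0$ and $X(\xi)=-\xi$ outside a compact set. After a translation and a cutoff, any smooth vector field agrees with an admissible one on any prescribed compact set.

**Theorem 2 (Above the threshold).** Let $L/\mu>\kappa^*$, where $\mu=0$ is allowed, and suppose every region has at least $p$ parameters. For every admissible $X$ there are losses in $\mathcal F_{\mu,L}$, one per class, with a common minimizer $\theta^*$ and $\zeta_*=0$, that have the following property.

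There exist $\varepsilon>0$, an affine isometry $\iota:\mathbb R^p\to\mathbb R^d$ with $\iota(0)=\theta^*$, and a closed ball $U$ outside which $X(\xi)=-\xi$, such that:

1. The set $\iota(U)$ is forward invariant under the mean flow, and the flow on it is exactly $\dot\xi=\varepsilon X(\xi)$.
2. Every trajectory of the mean flow approaches $\iota(U)$ exponentially fast.

The next theorem concerns the discrete algorithm over its whole run.

**Theorem 3 (Lower bound).** Under the hypotheses of Theorem 2 with $p\in\{1,2\}$, one can choose $X$ so that the following holds with exact gradients. Let $\mathcal A=\iota(\{\|\xi\|=1\})$. For almost every initialization and every $\eta>0$, with probability tending to one as $Q\to\infty$, all iterates after the first $O(\sqrt Q)$ lie within $\eta$ of $\mathcal A$. Moreover,

$$
\liminf_{Q\to\infty}\frac1Q\sum_{q=1}^Q\mathbb E\|\nabla F(\theta_q)\|^2\ \ge\ c_0L^2\max_s\|\theta^*-\theta_s^*\|^2\ >\ 0, \tag{4}
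$$

where $c_0>0$ depends only on the schedule. For $p=1$, the set $\mathcal A$ consists of two spurious equilibria. For $p=2$, it is a periodic orbit.

**Corollary 1 (General smooth losses).** Suppose every region has at least two parameters. The following are equivalent:

1. The weights have product form.
2. For all smooth losses bounded below, with uniformly bounded second moments of the stochastic gradients, $\frac1Q\sum_q\mathbb E\|v(\theta_q)\|^2\to0$ from every initialization.

**Theorem 4 (What coverage certifies).**

(a) For $1\le\Gamma<N$, the smallest $\kappa^*$ among $N$-client schedules with $\Gamma_{\min}\ge\Gamma$ is

$$
\left(\frac{\sqrt N+\sqrt\Gamma}{\sqrt N-\sqrt\Gamma}\right)^2.
$$

(b) Consider schedules with $P=1$ and $\Gamma_{\min}\ge\Gamma$ in which the clients draw their masks independently. The infimum of $\kappa^*$, over all numbers of clients, is $(\frac{1024}{27}+o(1))\Gamma^2$ as $\Gamma\to\infty$.

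In both parts the model size is unrestricted, and IID data suffices for the extremal examples.

**Proof outline.** Full proofs are in the Appendix. We first relate the algorithm to the mean flow. Constants denoted by $C$ do not depend on $\gamma$.

**Lemma 1.** Let the losses be smooth and let $\gamma\le1$.

(a) Suppose a cycle starts at $\theta$ and ends at $\theta^+$, and put $b=1+\|\theta\|$. Every global model $\theta_q$ of the cycle, including $\theta^+$, satisfies $\mathbb E\|\theta_q-\theta\|^2\le C\gamma^2b^2$. Also,

$$
\|\mathbb E\theta^+-\theta+\gamma TP\,v(\theta)\|\le C\gamma^2b.
$$

If the stochastic gradients have uniformly bounded second moments, one may take $b=1$.

(b) Let $\sigma=0$, and fix $t_0,\eta>0$ and a bounded set of initializations. Except with probability $Ce^{-1/(C\gamma)}$, we have $\|\theta_q-\phi_{\gamma Tq}(\theta_0)\|\le\eta$ for all $q$ with $\gamma Tq\le t_0$.

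Next, aggregation amplifies differences by a factor of at most $\Lambda$. This yields Theorem 1.

**Lemma 2.** For any vectors $(g^s)$,
$$
\Big\|\sum_sW_sg^s\Big\|_a^2\le\Lambda^2\sum_sa_s\|m_s\odot g^s\|^2.
$$

This amplification is attained along a single direction. When $\Lambda>1$, client gradients *perpendicular* to that direction can also aggregate to a motion *along* it. Perpendicular derivatives of a function can be prescribed freely, which is what allows arbitrary dynamics.

**Lemma 3.** Regard each region as one coordinate. There are a unit vector $x\in\mathbb R^K_{\ge0}$ and symmetric matrices $\Delta_s$, supported on $s\times s$ and of norm at most one, such that $M=\sum_sW_s\Delta_s$ satisfies $\ker(M-\Lambda I)=\mathbb Rx$.

If $\Lambda>1$, then every vector supported on $\operatorname{supp}x$ equals $\sum_sW_se^s$ for some vectors $e^s\perp x_s$ supported on $\operatorname{supp}x_s$.

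Finally, different masks evaluate a loss at different points. One loss can therefore have a different prescribed Hessian for each mask, so no data heterogeneity is needed.

**Lemma 4.** Let $z_1,\dots,z_k\in\mathbb R^d$ be at least $8R$ apart, and let $\Delta_1,\dots,\Delta_k$ be symmetric with norm at most one. There is a function $\Psi$ with 1-Lipschitz gradient such that $\nabla\Psi(z_j+h)=\Delta_jh$ for all $j$ and all $\|h\|\le R$.

## 5 Interpreting and Applying the Threshold

**Discussion on model reduction noise.** Consider instances with $\zeta_*=0$. Below $\kappa^*$, Theorem 1 removes the gap in (1) entirely. Above $\kappa^*$, inequality (4) restores a gap proportional to $L^2$ times the squared reduction error. Its constant does not shrink as $L/\mu$ decreases to $\kappa^*$, so the worst-case gap jumps at the threshold. At $L/\mu=\kappa^*<\infty$, the mean update can already have a continuum of zeros, so the strict inequality in Theorem 1 is necessary.

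These examples are consistent with (1). For periodic schedules with IID data, full participation and $\Gamma_{\min}\ge1$, they satisfy Assumptions 1–4 of [1] from almost every start near $\theta^*$. If some region belongs to every mask, they do so with arbitrarily small $\delta$.

**Discussion on the minimum coverage index.** By Theorem 4, coverage alone guarantees the conclusion of Theorem 1 at condition number $\kappa$ exactly when

$$
\frac{\Gamma_{\min}}N>\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2.
$$

For large $\kappa$, almost every client must hold each parameter. With independently drawn masks, coverage of about $\sqrt{27\kappa}/32$ suffices, however large $N$ is.

**Applying the findings.** Coverage may vary across regions without affecting convergence. If each region's coverage is constant in time, the weights have product form and $\kappa^*=\infty$. Dividing the summed updates by each region's long-run mean coverage also gives product form, for every schedule. The constant denominators in [7, 8] have the same effect.

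## 6 Examples

Suppose the data are IID and a group of permutations acts transitively on the regions while preserving the types and their weights. Write $|s|$ for the number of regions in $s$, and $w_s=(w_{si})_i$. The Appendix shows that

$$
\Lambda=\frac1K\sum_s\sqrt{|s|}\,\|w_s\|_2. \tag{5}
$$

**Two clients.** Use masks $\{1,2,3\}$ and $\{1,2,4\}$ in odd rounds, and $\{1,3,4\}$ and $\{2,3,4\}$ in even rounds. Either pair alone has $\kappa^*=\infty$. When they alternate, each mask has weights $(\frac14,\frac14,\frac12)$ up to order. Hence $\Lambda=3/\sqrt8$ and $\kappa^*=17+12\sqrt2\approx34$.

To see the instability, displace all four regions by the same amount. On each mask, a convex loss can answer the displacement $(1,1,1)$ with the gradient $(2,2,-3)$, since their inner product is positive. Every region then receives the aggregate gradient $\frac24+\frac24-\frac32<0$, and the displacement grows.

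**Rolling windows.** Arrange $K$ regions in a ring, with $n_k$ clients of width $k$ and $n_K\ge1$. In round $q$ all windows start at region $q\bmod K$, following the rolling rule of [3]. Position $j$ of a window has coverage $\Gamma_j=\sum_{k\ge j}n_k$.

For $k<K$ with $n_k>0$, there are $K$ types of width $k$, each with weights $n_k/(K\Gamma_j)$ for $j\le k$. The full mask has constant weights. Since $\sum_s\|w_s\|_1=K$, formula (5) gives

$$
\Lambda=1+\sum_{k<K}\frac{n_k}K\bigg[\Big(k\sum_{j\le k}\Gamma_j^{-2}\Big)^{1/2}-\sum_{j\le k}\Gamma_j^{-1}\bigg].
$$

Thus $\kappa^*$ is finite exactly when at least two different reduced widths are used. For $K=8$ and equally many clients of widths $8,4,2,1$,

$$
\Lambda=1+\frac{5\sqrt2+2\sqrt{97}-26}{96},\qquad\kappa^*\approx250.7.
$$

**Limitations.** The results concern small learning rates and masks chosen independently of the model, so Theorem 1 does not cover magnitude pruning. The implied constants depend on the schedule. The losses in Theorems 2 and 3 are worst-case constructions, and we make no claim about how often neural network losses behave like them.

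## 7 Conclusion

The neighborhood guarantee for heterogeneous FL can be improved to convergence to a unique equilibrium precisely below a condition number determined by the schedule. Above that number, strong convexity, IID data and agreement at the optimum still allow arbitrary dynamics. Finding the corresponding threshold for model-dependent masks remains open.

## Appendix A: Proof of Theorems

### A.1 Problem summary and notations

Besides $\|\cdot\|_a$, we use the norm $\|h\|_\tau^2=\sum_i(A_i/\tau_i)\|h^{(i)}\|^2$. The two inner products satisfy $\langle h,Dh'\rangle_\tau=\langle h,h'\rangle_a$.

**The minimum in (3) is attained.** If types $s,s'$ share region $i$, then $A_iB_i\ge w_{s'i}^2a_s/a_{s'}$. On a sublevel set, the ratios of the $a_s$ are therefore bounded within each connected family of overlapping types. Rescaling such a family changes no product $A_iB_i$, so we may minimize over a compact set.

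**Proof of (5).** Each $\log(A_iB_i)$ is convex in $\log a$. Averaging $\log a$ over the group therefore gives an invariant minimizer. For invariant $a$, transitivity gives $A_i=\frac1K\sum_sa_s|s|$ and $B_i=\frac1K\sum_s\|w_s\|_2^2/a_s$. Cauchy–Schwarz now gives (5), with equality at $a_s=\|w_s\|_2/\sqrt{|s|}$. ∎

### A.2 Proofs of the lemmas

**Proof of Lemma 1.** (a) Condition on $\theta$ and the masks of the cycle. A stochastic gradient at a point $y$ has second moment at most $C(1+\|y\|)^2$.

Each global model differs from $\theta$, and each local model differs from $m_{q,n}\odot\theta$, by $\gamma$ times a sum of at most $PNT$ earlier stochastic gradients. Each of these gradients is multiplied by a diagonal matrix of norm at most one. Induction over the $PT$ steps bounds the mean squares of all these differences by $C\gamma^2b^2$. When $\sigma=0$, the bound holds surely.

By smoothness, $\mathbb Eg_{q,n,t}=\nabla F_n(m_{q,n}\odot\theta)+O(\gamma b)$. By (2),

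$$
(\theta^+-\theta)^{(i)}=-\gamma\sum_q\sum_{n\in\mathcal N_q^{(i)}}\frac1{\Gamma_q^{(i)}}\sum_{t=1}^Tg_{q,n,t}^{(i)}.
$$

Substituting and averaging over the masks proves the second bound. With uniformly bounded second moments, the same argument gives $b=1$.

(b) Let $\vartheta_k$ be the model after $k$ cycles. The sure bound in (a) gives $1+\|\vartheta_{k+1}\|\le(1+C\gamma)(1+\|\vartheta_k\|)$. The models thus stay bounded for the $O(1/\gamma)$ cycles in question, and

$$
\vartheta_{k+1}=\vartheta_k-\gamma TP\,v(\vartheta_k)+\nu_k+O(\gamma^2),
$$

where the $\nu_k$ are martingale differences of norm $O(\gamma)$. Fix $\eta'>0$. By the maximal Azuma inequality in each coordinate, all their partial sums have norm at most $\eta'$, except with probability $Ce^{-1/(C\gamma)}$.

The flow satisfies the same recursion without $\nu_k$. Since $v$ is Lipschitz, Gronwall's inequality bounds the distance between the two by $O(\eta'+\gamma)$. Motion within a cycle is $O(\gamma)$. Choosing $\eta'$ small proves the claim. ∎

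**Proof of Lemma 2.** By Cauchy–Schwarz in region $i$,

$$
A_i\Big\|\sum_{s\ni i}w_{si}(g^s)^{(i)}\Big\|^2\le A_iB_i\sum_{s\ni i}a_s\|(g^s)^{(i)}\|^2. \tag{6}
$$

Use $A_iB_i\le\Lambda^2$ and sum over $i$. ∎

**Proof of Lemma 3.** *The extremal direction.* At the minimizer $a$, zero is a convex combination of the gradients of those functions $\log(A_iB_i)$ that attain the maximum. Call the coefficients $\pi_i$. Differentiating in $a_s$ gives

$$
\sum_{i\in s}\frac{\pi_i}{A_i}=\sum_{i\in s}\frac{\pi_iw_{si}^2}{a_s^2B_i}\qquad\text{for every }s. \tag{7}
$$

Join two regions of $\operatorname{supp}\pi$ if some type contains both. Each type meets at most one connected component, so restricting $\pi$ to one component preserves (7). Do so, and rescale $\pi$ so that $x_i=\sqrt{\pi_i/A_i}$ defines a unit vector.

Set
$$
H_s=\operatorname{diag}\Big(\frac{\Lambda w_{si}}{a_sB_i}\Big),\qquad y^s=H_sx.
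$$
Then $\sum_sW_sH_s=\Lambda I$. Since $A_iB_i=\Lambda^2$ on the support of $x$, equation (7) says that $\|y^s\|=\|x_s\|$.

The vectors $x_s+y^s$ and $x_s-y^s$ are therefore orthogonal. Let $\Delta_s$ act as $+1$ on the first, as $-1$ on the second, and as zero on their orthogonal complement. It exchanges $x_s$ and $y^s$, so $Mx=\sum_sW_sy^s=\Lambda x$.

*Uniqueness.* Suppose $Mh=\Lambda h$, and put $g^s=\Delta_sh_s$. Then

$$
\Lambda^2\|h\|_a^2=\Big\|\sum_sW_sg^s\Big\|_a^2\le\Lambda^2\sum_sa_s\|g^s\|^2\le\Lambda^2\|h\|_a^2,
$$

so equality holds throughout. Equality in (6) gives $g_i^s=t_iw_{si}/a_s$ for some numbers $t_i$. Then $\Lambda h_i=t_iB_i$, and hence $g^s=H_sh$.

Also $\|\Delta_sh_s\|=\|h_s\|$, so $h_s=\alpha x_s+\beta y^s$ for some $\alpha,\beta$. Comparing

$$
\Delta_sh_s=\alpha y^s+\beta x_s\qquad\text{with}\qquad H_sh=\alpha y^s+\beta H_s^2x_s
$$

gives $\beta(H_s^2-I)x_s=0$. Since $H_s+I$ is invertible, $\beta y^s=\beta x_s$. Thus $h_s$ is a multiple of $x_s$ for every $s$. It follows that $h$ vanishes off the support of $x$, and connectedness of that support gives $h\in\mathbb Rx$.

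*Perpendicular vectors.* Suppose the last claim fails. Then some nonzero $b$ supported on $\operatorname{supp}x$ is orthogonal to all the permitted vectors $W_se^s$. This forces $W_sb=t_sx_s$ for some numbers $t_s$. Taking absolute values coordinatewise, we may assume $b\ge0$ and $t_s\ge0$. Then

$$
\Lambda\langle b,x\rangle=\sum_s\langle b,W_sy^s\rangle=\sum_st_s\langle x_s,y^s\rangle\le\sum_st_s\|x_s\|^2=\sum_s\langle W_sb,x\rangle=\langle b,x\rangle.
$$

Since $\langle b,x\rangle>0$, this contradicts $\Lambda>1$. ∎

**Proof of Lemma 4.** We use Wells's theorem in the following form [15, Theorem 3.4]. Let $S\subset\mathbb R^d$, and suppose $f:S\to\mathbb R$ and $g:S\to\mathbb R^d$ satisfy

$$
f(y')-f(y)-\tfrac12\langle g(y)+g(y'),y'-y\rangle+\tfrac14\|g(y)-g(y')\|^2\le\tfrac14\|y-y'\|^2
$$

for all $y,y'\in S$. Then $f$ extends to a function on $\mathbb R^d$ whose gradient is 1-Lipschitz and equals $g$ on $S$.

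Take $S$ to be the union of the closed balls of radius $R$ about the $z_j$. Put $f(z_j+h)=\frac12\langle h,\Delta_jh\rangle$ and $g(z_j+h)=\Delta_jh$. Within one ball the first three terms cancel, and the condition follows from $\|\Delta_j\|\le1$. For points in different balls, $t=\|y-y'\|\ge6R$, and the left side is at most $2R^2+Rt\le t^2/4$. ∎

### A.3 Proofs of the main results

**Proof of Theorem 1.** The hypothesis is equivalent to $\alpha:=c-\rho\Lambda>0$. Write

$$
u(\theta):=D^{-1}v(\theta)=c\theta+\sum_sW_s\big(\nabla F_s(\theta_s)-c\theta_s\big).
$$

By Lemma 2, the sum is $\rho\Lambda$-Lipschitz in $\|\cdot\|_a$. The contraction principle gives a unique zero $\hat\theta$, and

$$
\langle\theta-\hat\theta,v(\theta)\rangle_\tau=\langle\theta-\hat\theta,u(\theta)\rangle_a\ge\alpha\|\theta-\hat\theta\|_a^2. \tag{8}
$$

Lemma 2 also gives $\|u(\theta^*)\|_a\le\Lambda\zeta_*$. Applying (8) at $\theta^*$ proves the bound on $\hat\theta-\theta^*$.

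Let $V_k$ be the expectation of $\|\theta-\hat\theta\|_\tau^2$ after $k$ cycles, and put $\alpha'=\alpha TP\min_i\tau_i$. Lemma 1(a) and (8) give

$$
V_{k+1}\le(1-2\alpha'\gamma)V_k+C\gamma^2(1+V_k).
$$

For small $\gamma$, it follows that $V_k\le e^{-\alpha'\gamma k}V_0+C\gamma$. Lemma 1(a) extends this bound, up to a constant, to the rounds within a cycle. Substituting $\gamma=1/(T\sqrt Q)$ gives both rates. ∎

**Proof of Theorem 2.** The hypothesis gives $\Lambda>1$ and $c/\Lambda<\rho$.

Mark $p$ coordinates in every region. For $b\in\mathbb R^K$ and $\xi\in\mathbb R^p$, let $b\otimes\xi$ equal $b_i\xi$ on the marked coordinates of region $i$, and zero elsewhere. Write $h\mapsto b^\top h$ for the adjoint of $\xi\mapsto b\otimes\xi$.

Take $x$ and $\Delta_s$ from Lemma 3. Extend $\Delta_s$ to $\mathbb R^d$ by $\Delta_s(b\otimes\xi)=(\Delta_sb)\otimes\xi$, and by zero on the unmarked coordinates. Then

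$$
\ker(M-\Lambda I)=E:=\{x\otimes\xi:\xi\in\mathbb R^p\}.
$$

By Lemma 3, choose $e^s\perp x_s$ with $\sum_sW_se^s=D^{-1}x$.

*Step 1: encoding the vector field.* The field $Y(\xi)=X(\xi)+\xi$ has compact support. Let $\chi$ be a smooth, compactly supported function that equals one near the origin and near every set $x_s\otimes\operatorname{supp}Y$. Define

$$
\beta^s(h)=\chi(h)\,\Big\langle(e^s)^\top h,\ Y\big(x_s^\top h/\|x_s\|^2\big)\Big\rangle,
$$

with $\beta^s=0$ if $x_s=0$. At $h=x_s\otimes\xi$ the factor $(e^s)^\top h$ vanishes, so

$$
\nabla\beta^s(x_s\otimes\xi)=e^s\otimes Y(\xi)\qquad\text{for all }\xi. \tag{9}
$$

Fix $C_0$ such that $\|D\sum_sW_sg^s\|_\tau\le C_0$ whenever all $\|g^s\|\le\max_{s'}\sup\|\nabla\beta^{s'}\|$. Choose $r_0>C_0$ so that $\mathcal B=\{\|h\|_\tau\le r_0\}$ contains $x\otimes\operatorname{supp}Y$ in its interior. Choose $R$ so that the Euclidean ball of radius $R$ contains $\mathcal B$ and $\operatorname{supp}\chi$. None of these choices depends on $\mu$ or $L$.

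*Step 2: the losses.* Choose $\theta^*$ with norm $8R$ in every region. A region that belongs to every type may have any larger norm. Distinct masks then send $\theta^*$ to points at least $8R$ apart.

For each class, apply Lemma 4 to the points $\theta_s^*$ and matrices $\Delta_s$ of its types. If $\theta^*$ is not among these points, add it with the zero matrix. Let $\Psi$ be the resulting function, and let $\psi(\theta)=\sum_s\beta^s(\theta-\theta_s^*)$, summed over the same types. The summands have disjoint supports. Give the class the loss

$$
\tfrac12\big\langle\theta-\theta^*,(cI+\varepsilon D^{-1})(\theta-\theta^*)\big\rangle-\frac c\Lambda\Psi(\theta)-\varepsilon\psi(\theta). \tag{10}
$$

Its gradient minus $c\,\mathrm{id}$ is $(c/\Lambda+O(\varepsilon))$-Lipschitz. For small $\varepsilon$, the loss therefore belongs to $\mathcal F_{\mu,L}$ and is at least $\frac L4(1-1/\Lambda)$-strongly convex.

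Since $Y(0)=0$, both $\nabla\Psi$ and $\nabla\psi$ vanish at $\theta^*$ and at the points $\theta_s^*$ of the class. The quadratic term is diagonal. Hence $\theta^*$ minimizes every loss and $\zeta_*=0$.

*Step 3: every trajectory enters $\theta^*+\mathcal B$.* Write $\Psi_s,\psi_s$ for the functions of the class of $s$. Then

$$
v(\theta^*+h)=cD\big(h-\Lambda^{-1}\mathcal M(h)\big)+\varepsilon\big(h-G(h)\big),
$$

where

$$
\mathcal M(h)=\sum_sW_s\nabla\Psi_s(\theta_s^*+h_s),\qquad G(h)=D\sum_sW_s\nabla\psi_s(\theta_s^*+h_s).
$$

We have $\|\nabla\Psi_s(\theta_s^*+h_s)\|\le\|h_s\|$, so Lemma 2 gives $\|\mathcal M(h)\|_a\le\Lambda\|h\|_a$. Also $\|G(h)\|_\tau\le C_0$. Along the flow, therefore,

$$
\tfrac12\tfrac d{dt}\|h\|_\tau^2\le-\varepsilon\|h\|_\tau(\|h\|_\tau-C_0).
$$

Thus $h$ enters $\mathcal B$ in finite time and stays there.

*Step 4: the flow inside $\mathcal B$.* Here $\mathcal M(h)=Mh$ and $G(h)=D\sum_sW_s\nabla\beta^s(h_s)$. By (9), $G(x\otimes\xi)=x\otimes Y(\xi)$ whenever $x\otimes\xi\in\mathcal B$.

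Decompose $h=x\otimes\xi+z$, with $z$ orthogonal to $E$ in $\langle\cdot,\cdot\rangle_\tau$. Then $h-z\in\mathcal B$, and

$$
v(\theta^*+h)=-\varepsilon\,x\otimes X(\xi)+cD(z-\Lambda^{-1}Mz)+\varepsilon\big(z-G(h)+G(h-z)\big). \tag{11}
$$

Since $\|Mz\|_a\le\Lambda\|z\|_a$, the form $\langle z,z-\Lambda^{-1}Mz\rangle_a$ is nonnegative, and it vanishes only when $Mz=\Lambda z$. On the orthogonal complement of $E$, it is therefore at least $\lambda_0\|z\|_\tau^2$ for some $\lambda_0>0$. As $G$ is Lipschitz, (11) gives

$$
\tfrac12\tfrac d{dt}\|z\|_\tau^2\le-(c\lambda_0-O(\varepsilon))\|z\|_\tau^2,\qquad
\dot\xi=\varepsilon X(\xi)+O(\|z\|). \tag{12}
$$

For small $\varepsilon$, the component $z$ decays exponentially. Both assertions follow with $\iota(\xi)=\theta^*+x\otimes\xi$ and $U=\{\xi:x\otimes\xi\in\mathcal B\}$. ∎

When $L/\mu=\kappa^*<\infty$, the losses (10) with $\varepsilon=0$ belong to $\mathcal F_{\mu,L}$. By (11), $v$ then vanishes on all of $\iota(U)$, as claimed in Section 5.

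**Proof of Theorem 3.** Fix a smooth function $f$ that is positive on $[0,1)$ and negative on $(1,\infty)$. Require $f=1$ near zero, $f(r)=1-r$ near one, and $f=-1$ for large $r$. Let

$$
X(\xi)=f(\|\xi\|)\,\xi+\omega(\|\xi\|)\,\xi^\perp.
$$

Here $\xi^\perp$ is the rotation of $\xi$ by a right angle, and $\omega$ is smooth, compactly supported and equal to one on $[0,2]$. Omit the second term when $p=1$. Apply the preceding construction.

*The flow.* By (12), $r=\|\xi\|$ satisfies $\frac12\frac d{dt}r^2=\varepsilon f(r)r^2+o(1)$. For each small $\eta>0$, it eventually increases at a uniform rate on $[\eta,1-\eta]$ and decreases at a uniform rate above $1+\eta$. So $r$ tends to zero or one, and every trajectory approaches $\theta^*$ or $\mathcal A$.

Near $\theta^*$ the flow is linear, and it expands along $E$. A trajectory tending to $\theta^*$ must eventually lie in the stable subspace, which is proper. The maps $\phi_{-k}$, $k\in\mathbb N$, are Lipschitz, so the initial points of such trajectories form a null set.

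Near $\mathcal A$, (12) gives $\dot r=-\varepsilon r(r-1)+O(\|z\|)$, with $z$ decaying exponentially. Hence, on some neighborhood of $\mathcal A$ and for some $C_1,\lambda_1>0$,

$$
\operatorname{dist}(\phi_t(\theta),\mathcal A)\le C_1e^{-\lambda_1t}\operatorname{dist}(\theta,\mathcal A). \tag{13}
$$

*The algorithm.* Round $q$ corresponds to time $q/\sqrt Q$. Fix an initialization outside the null set and a small $\eta>0$. By Lemma 1(b), after an initial window of $O(\sqrt Q)$ rounds ending with a complete cycle, the model is within $\eta$ of $\mathcal A$ with high probability.

Choose $t_0$ with $C_1e^{-\lambda_1t_0}\le\frac12$. Cover the rest of the run by consecutive windows of whole cycles, each of duration between $t_0$ and $t_0+1$. Apply Lemma 1(b) in each window with tolerance $\eta/2$. By (13), a window that starts within $\eta$ of $\mathcal A$ stays within $(C_1+1)\eta$ and ends within $\eta$.

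The total failure probability is at most $CQe^{-\sqrt Q/C}$, which tends to zero. Rescaling $\eta$ proves the first assertion.

*The gap.* On $\mathcal A$ we have $\|\theta-\theta^*\|=1$, so strong convexity gives $\|\nabla F(\theta)\|\ge\frac L4(1-1/\Lambda)$. Some mask is not full because $\Lambda>1$, and thus $0<\max_s\|\theta^*-\theta_s^*\|^2\le64KR^2$. Letting $Q\to\infty$ and then $\eta\to0$ proves (4) with

$$
c_0=\frac{(1-1/\Lambda)^2}{1024KR^2}.\qquad∎
$$

To verify the remaining claim of Section 5, take a periodic schedule and start in $\theta^*+\mathcal B$ outside the null set. For large $Q$, the proof keeps every iterate within $2R$ of $\theta^*$. The gradients along the run are then bounded. Every region has norm at least $6R$, so one can take $\delta<1$. Enlarging a region common to all masks makes $\delta$ arbitrarily small.

**Proof of Corollary 1.** With product form, $w_{si}=a_s/A_i$ for $i\in s$. For $\Phi(\theta)=\sum_sa_sF_s(\theta_s)$, we then have $v^{(i)}=(\tau_i/A_i)\nabla^{(i)}\Phi$. Smoothness, boundedness of $\nabla\Phi$ and Lemma 1(a) give

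$$
\mathbb E\Phi(\theta^+)\le\Phi(\theta)-\gamma TP\|v(\theta)\|_\tau^2+C\gamma^2.
$$

Sum over cycles, and use Lemma 1(a) for the rounds within them. This gives $\frac1Q\sum_q\mathbb E\|v(\theta_q)\|^2=O(Q^{-1/2})$.

Without product form, apply Theorem 3 with $p=2$ and fix an initialization outside the null set. On $\mathcal A$ we have $\|v\|=\varepsilon$, so the average does not tend to zero. With probability tending to one, all global and local iterates stay in a fixed ball. Multiply the losses by a smooth cutoff equal to one on a larger ball. The new losses are smooth and bounded, have bounded gradients, and produce the same iterates on this event. ∎

**Proof of Theorem 4.** (a) Here all $\tau_i=1$. In (3), take $a_s$ to be the expected number of clients of type $s$ per round. For $i\in s$, the ratio $y=w_{si}/a_s$ lies in $[1/N,1/\Gamma]$. As in the proof of Kantorovich's inequality,

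$$
y^2+\frac1{N\Gamma}\le\Big(\frac1N+\frac1\Gamma\Big)y.
$$

Multiplying by $a_s$ and summing over $s\ni i$ gives $B_i+A_i/(N\Gamma)\le1/N+1/\Gamma$. The arithmetic–geometric mean inequality yields

$$
\Lambda\le\frac{N+\Gamma}{2\sqrt{N\Gamma}}.
$$

For equality, take IID data and two rings of $N$ regions. In odd rounds, client $n$ holds the whole first ring and regions $n,\dots,n+\Gamma-1$ of the second. In even rounds, exchange the rings. Then $\Gamma_{\min}=\Gamma$, and the $2N$ masks are distinct. Each has weight $1/(2N)$ on $N$ regions and $1/(2\Gamma)$ on $\Gamma$ regions. Formula (5) gives equality above, and substitution into (3) proves (a).

(b) Merging classes cannot increase $\Lambda$, because $(\sum w)^2/\sum a\le\sum w^2/a$. For an upper bound on $\Lambda$, we may therefore give each client its own class. Let $a_s$ be the probability that type $s$ occurs, and assume $\Gamma\ge3$.

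Fix a region $i$. Let $r_n$ be the probability that client $n$ holds it, and let $\lambda=\sum_nr_n\ge\Gamma$. Put $f_n=\mathbb E(1+Z_n)^{-1}$, where $Z_n$ counts the other clients holding it. By independence,

$$
A_i=\lambda,\qquad B_i=\sum_nr_nf_n^2,\qquad\sum_nr_nf_n=1.
$$

Consequently,

$$
A_iB_i-1=\sum_{n<n'}r_nr_{n'}(f_n-f_{n'})^2.
$$

If $Z$ counts the holders other than $n$ and $n'$, then

$$
f_n-f_{n'}=(r_n-r_{n'})\,\mathbb E\frac1{(1+Z)(2+Z)}.
$$

By Jensen's inequality, this expectation is at least $(\lambda+2)^{-2}$. It also equals $\int_0^1t\,\mathbb E(1-t)^Z\,dt$, which is at most $\int_0^\infty te^{-t\mathbb EZ}dt\le(\lambda-2)^{-2}$. Hence

$$
A_iB_i-1=(1+O(1/\Gamma))\,V/\lambda^2, \tag{14}
$$

where $V$ is the variance of $r_n$ when $n$ is drawn with probability $r_n/\lambda$.

Independence and $\Gamma_{\min}\ge\Gamma$ force at least $\Gamma$ clients to have $r_n=1$. The sampled value thus lies in $[0,1]$ and has mean at least $y=\Gamma/\lambda$. So $V\le y(1-y)$ when $y\ge\frac12$, and $V\le\frac14$ always. In both cases $y^2V\le27/256$, and

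$$
\Lambda^2-1\le(1+O(1/\Gamma))\,\frac{27}{256\,\Gamma^2}.
$$

For a matching example, take IID data and $\Gamma+1$ teams of $\Gamma$ clients, each team owning three regions. Every client holds its team's regions and one uniformly random other region. A mask determines its team, and the symmetry group is transitive on types. By the averaging argument for (5), constant $a$ is optimal.

Merging the identical clients of a team leaves $A_i$ and $B_i$ unchanged, so (14) computes $\Lambda^2-1$. Here $\lambda=4\Gamma/3$ and $V=\frac3{16}(1-\frac1{3\Gamma})^2$, which attains the upper bound asymptotically. The identity $\kappa^*=(\Lambda+1)^2/(\Lambda^2-1)$ completes the proof. ∎
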